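# Spatial Regression with a Smoothed Error-Prone Covariate: The Case for Equal Penalties

Claude

*Autonomous unpublished manuscript*

**Summary.** A spatial covariate measured with error can be replaced by a spline fit before it enters a regression that has a second spline for the spatial effect. Huque et al. (2016) require the two smoothers to differ, and tune them separately by generalized cross validation (GCV). We ask how the smoothers should be related. If the outcome model reuses the covariate's smoother, the equation for an interior GCV minimum turns the plug-in estimator exactly into a moment-corrected estimator. Our asymptotic results concern full-rank thin plate splines, quasi-uniform sites and independent Gaussian errors. When the spatial effect has finite bending energy, this tied estimator is consistent for every continuous covariate of infinite energy, that is, whenever the slope is identified. For covariates with a power-law spectrum of smoothness $0<\nu<2$, such as Matérn fields on a periodic lattice, we find the limit for every fixed ratio of the penalties. Unless $\nu=1$, only the ratio one estimates a nonzero slope consistently. Separate GCV tuning is inconsistent for $\nu<1$, and for $\nu>1$ once a noise ratio exceeds a threshold below $1/3$, in each case excepting at most one value of that ratio.

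**Key words:** Generalized cross validation; Infill asymptotics; Partial splines; Regression calibration; Spatial confounding; Thin plate splines.

## 1. Introduction

Exposures in spatial epidemiology are seldom recorded exactly, and validation data are scarce. Ignoring the error attenuates the slope in a spatial mixed model (Li et al., 2009). Huque et al. (2016) proposed a remedy that needs no validation data: smooth the observed covariate, then use the fit in a partial spline regression. To identify the slope they require the two smoothers to be different, and they select the two penalties by successive applications of GCV. Their theory assumes that both surfaces lie exactly in fixed, finite spline spaces. It does not describe what happens when the smoothers adapt to the data at ever finer scales.

The slope can be recovered in such settings by other means. Datta and Stein (2025) characterized, up to a boundary case, when it is estimable between common Gaussian random fields, and handled measurement error by local averaging and differencing. For an error-free covariate, Bolin and Wallin (2024) linked consistency of generalized least squares to the covariate lying outside the reproducing kernel Hilbert space of the spatial effect. Huang (2026) extended this criterion to confounded fields and classical measurement error. Schennach and Starck (2025) treated neighboring observations of a stationary process as replicates.

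Results on plugging in a smoothed covariate are mixed. Whittemore (1989) showed that Stein shrinkage corrects attenuation for independent data, whereas Chen et al. (2025) showed that this generally fails when the amount of shrinkage varies across units. Szpiro and Paciorek (2013) analyzed the bias from spline exposure models, and Bergen and Szpiro (2015) chose the exposure penalty to mitigate it. To our knowledge, none of this work determines how the covariate penalty must relate to the penalty on the spatial effect.

In this article, we show that the excluded choice of identical smoothers has a special property: the equation that GCV solves is itself a measurement error correction. The resulting estimator needs no covariance model, stationarity, smoothness index or known error variance. For power-law spectra, we also compute the bias of every other fixed ratio of penalties and show when separate tuning fails.

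Section 2 gives the model and the results, Section 3 evaluates the bias numerically, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Model

At sites $S_1,\dots,S_n$ in a region $\mathcal S$ we observe

$$Y_i=\beta X(S_i)+G(S_i)+\epsilon_i,\qquad W_i=X(S_i)+U_i. \tag{1}$$

The errors $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ and $U_i\sim N(0,\sigma_u^2)$ are mutually independent, with unknown positive variances. The surfaces $X$ and $G$ are fixed, and the same letters denote their vectors of values. Random surfaces independent of the errors are covered by conditioning, however they depend on each other.

The region is a bounded planar Lipschitz domain or the unit torus. The bending energy is $J(f)=\int(f_{11}^2+2f_{12}^2+f_{22}^2)$, integrated over the plane or the torus. Restrictions to $\mathcal S$ of functions of finite energy form the Sobolev space $H^2$. Define the symmetric matrix $\Omega$ by $v^{T}\Omega v=n\min\{J(f):f(S_i)=v_i\text{ for all }i\}$. The thin plate spline minimizing $n^{-1}\sum_i\{v_i-f(S_i)\}^2+\delta J(f)$ has fitted values $L_\delta v$, where

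$$L_\delta=(I+\delta\Omega)^{-1}.$$

### 2.1. Identifiability

Suppose that $G$ is known only to lie in $H^2$. If $X\in H^2$, then $(\beta,G)$ and $(\beta+b,G-bX)$ give the same distribution for every $b$, so the slope is not identified. If $X\notin H^2$, then $\beta$ is the only $b$ for which $(\beta X+G)-bX$ has finite energy. This is a version of the familiar requirement that the covariate vary on a finer scale than the spatial effect (Paciorek, 2010).

The two stages may therefore share a basis. The penalty separates the terms, because it applies to $G$ and not to $\beta X$.

### 2.2. Parameter Estimation

Let $\widehat X=L_{\delta_2}W$. In matrix form, and with all sites as knots, the estimator of Huque et al. (2016, equation 10) is

$$\widehat\beta(\delta_1,\delta_2)=\frac{\widehat X^{T}(I-L_{\delta_1})Y}{\widehat X^{T}(I-L_{\delta_1})\widehat X}. \tag{2}$$

Let $\widehat\delta$ minimize the covariate's GCV score

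$$V_W(\delta)=\frac{n\|(I-L_\delta)W\|^2}{\{\operatorname{tr}(I-L_\delta)\}^2}$$

over $\mathcal I_n=[n^{-2},1]$. We call $\widehat\beta_{\rm tied}=\widehat\beta(\widehat\delta,\widehat\delta)$ the *tied estimator*.

**Theorem 1.** *Let $L=L_\delta$ and $M=L(I-L)$, and assume $W^TL^2(I-L)W>0$.*

*(a) If $\delta$ is a stationary point of the loss $\|X-L_\delta W\|^2$, then*

$$\widehat\beta(\delta,\delta)=\beta+\frac{W^TM(G+\epsilon)}{W^TLMW}.$$

*(b) If $\delta$ is a stationary point of $V_W$, then*

$$\widehat\beta(\delta,\delta)=\frac{W^TMY}{W^TMW-\widehat\sigma_u^2\operatorname{tr}M},\qquad \widehat\sigma_u^2=\frac{\|(I-L)W\|^2}{\operatorname{tr}(I-L)}. \tag{3}$$

*Both statements also hold when the stages share a low-rank smoother $L_\delta=B(B^TB+n\delta D)^{-1}B^T$, with basis matrix $B$ and penalty matrix $D$.*

In part (a), the calibration error $X-\widehat X$ drops out exactly. In part (b), the right side of (3) is the classical moment correction (Fuller, 1987), applied with the band-pass weight matrix $M$. Tying the penalties thus performs a correction that was never written into the procedure.

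### 2.3. Asymptotic Theory

Let $0=\rho_1=\dots=\rho_p<\rho_{p+1}\le\dots\le\rho_n$ be the eigenvalues of $\Omega$, where $p=3$ in the plane and $p=1$ on the torus. Throughout, $c$ and $C$ are positive constants not depending on $n$.

**Condition 1.** The function $X$ is continuous on the closure of $\mathcal S$, every point of $\mathcal S$ is within $Cn^{-1/2}$ of a site, and $ck^2\le\rho_k\le Ck^2$ for $p<k\le n$.

In a planar domain, the eigenvalue bounds hold for quasi-uniform sites, meaning that the ratio of fill distance to minimum separation is bounded (Utreras, 1988, Theorem 5.3).

**Theorem 2.** *Under Condition 1, if $X\notin H^2$ and $G\in H^2$, then $\widehat\beta_{\rm tied}\to\beta$ in probability.*

By Section 2.1, no estimator covers more continuous covariates when $G$ ranges over $H^2$. The covariate may be nonstationary, or rough near a single point only.

Exact limits for unequal penalties need more structure. Let $x_k$ be the coordinates of $X$ in an orthonormal eigenbasis of $\Omega$.

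**Condition 2.** There are $\alpha,\tau>0$ and $0<\nu<2$ such that, whenever $s_n\to\infty$ and $s_n/n\to0$,

$$\#\{k:\rho_k\le s_n^2\}\sim\alpha s_n,\qquad \sum_{k:\rho_k>s_n^2}x_k^2\sim\tau n s_n^{-\nu}.$$

This implies $X\notin H^2$, since otherwise the last sum would be $O(ns_n^{-2})$. Both conditions hold for almost every path of a periodic Matérn field of smoothness $\nu$ observed on a square lattice (Appendix A.7).

**Theorem 3.** *Assume Conditions 1 and 2 and $G\in H^2$. Uniformly for $h$ in compact subsets of $(0,\infty)$, $\widehat\beta(\widehat\delta/h^2,\widehat\delta)\to\beta\,b_\nu(h)$ in probability, where $b_\nu(1)=1$ and otherwise*

$$b_\nu(h)=\frac{2(h^{-\nu}-1)(1-h^2)}{2(h^{-\nu}-1)-\nu(1-h^2)+\nu(2-\nu)(1-h)^2}. \tag{4}$$

*The sign of $b_\nu(h)-1$ is that of $(\nu-1)(1-h)$. Hence, if $\nu\ne1$ and $\beta\neq0$, the only fixed ratio of penalties giving consistency is one.*

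The exception $\nu=1$ is the spectrum for which the thin plate spline is a Bayes estimator (Wahba, 1990), so that the usual argument for regression calibration applies. Tying the penalties removes the need for this match.

Under Condition 2, the tied estimator also tolerates spatial effects of infinite energy.

**Corollary 1.** *Assume Conditions 1 and 2, and let $G=G'+G''$. Suppose that $G'$ is fixed and bounded, with coordinates satisfying $\sum_{\rho_k>s_n^2}(g'_k)^2=o(ns_n^{-\nu})$ for all $s_n$ as in Condition 2. Suppose that $G''$ is random and independent of the errors, with uncorrelated, mean-zero coordinates of variance at most $Cnk^{-1-\nu_G}$, where $\nu_G>0$. If $\nu<\nu_G+1$, then $\widehat\beta_{\rm tied}\to\beta$ in probability.*

The inequality $\nu<\nu_G+1$ is the estimability threshold of Datta and Stein (2025) for planar Matérn fields. Here it is reached without knowing either index.

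### 2.4. Smoothing Parameter Selection

Huque et al. (2016) fix $\delta_2=\widehat\delta$ and then minimize the outcome's GCV score

$$V_Y(\delta_1)=\frac{n\|(I-L_{\delta_1})\{Y-\widehat\beta(\delta_1,\widehat\delta)\widehat X\}\|^2}{\{\operatorname{tr}(I-L_{\delta_1})-\theta\}^2},\qquad \theta=\frac{\|(I-L_{\delta_1})\widehat X\|^2}{\widehat X^T(I-L_{\delta_1})\widehat X}\in[0,1].$$

Let $\widehat\delta_1$ minimize $V_Y$ over $\mathcal I_n$, and put $\widehat\beta_{\rm sep}=\widehat\beta(\widehat\delta_1,\widehat\delta)$. Define the noise ratio $r=\beta^2\sigma_u^2/\sigma_\epsilon^2$, and extend (4) continuously by $b_\nu(0)=1$.

**Theorem 4.** *Assume Conditions 1 and 2, $G\in H^2$ and $\beta\ne0$. There is a nonempty compact set $\mathcal M\subset[0,\infty)$, depending only on $(\nu,r)$, such that the distance from $\widehat\beta_{\rm sep}/\beta$ to $b_\nu(\mathcal M)$ tends to zero in probability. Moreover:*

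*(a) If $\nu=1$, then $\widehat\beta_{\rm sep}$ is consistent.*

*(b) If $0<\nu<1$, it is inconsistent for every $r>0$, with at most one exception.*

*(c) If $1<\nu<2$, there is $r_\nu\in(0,1/3)$ such that it is consistent for $r<r_\nu$, and inconsistent for every $r>r_\nu$ with at most one exception.*

*(d) As $r\to\infty$, the set $b_\nu(\mathcal M)$ converges to the point $2/\{\nu(3-\nu)\}$.*

The failure arises because $Y-\beta\widehat X$ contains smoothed measurement error, which the second GCV step fits as if it were spatial signal. This draws $\widehat\delta_1$ to the order of $\widehat\delta$, but generally with the wrong constant. The exceptional value of $r$ is one at which the second step happens to favor equal penalties.

## 3. Numerical Illustration

Table 1 evaluates (4). The entries are exact limits, rounded, and involve no simulation.

**Table 1.** *Limit of $\widehat\beta/\beta$ for a fixed ratio $\delta_1/\widehat\delta=h^{-2}$.*

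| $\nu$ | ratio $16$ | ratio $1$ | ratio $1/16$ | ratio $1/256$ | ratio $\to0$ |
|---|---|---|---|---|---|
| $1/4$ | 0.92 | 1 | 1.24 | 1.58 | 2.91 |
| $1/2$ | 0.96 | 1 | 1.13 | 1.30 | 1.60 |
| $1$ | 1 | 1 | 1 | 1 | 1 |
| $3/2$ | 1.01 | 1 | 0.95 | 0.91 | 0.89 |

In these examples, penalizing the spatial effect more than the covariate causes little bias. Penalizing it less can substantially inflate the slope of a rough covariate. The last column is also the limit for separate GCV tuning as $r\to\infty$. For the smoothness of the exponential covariance, $\nu=1/2$, the inflation then reaches 60%.

## 4. Discussion

Our results suggest a simple rule: choose the covariate's penalty by GCV and use the same smoother for the spatial effect. This requires one optimization instead of two, and it is consistent under Theorem 2 in cases where separate tuning is not. The identity (3) comes from the GCV equation, and we make no corresponding claim for restricted maximum likelihood.

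The negative results concern the full-rank version of the method. They do not contradict the fixed-knot theorem of Huque et al. (2016), nor do they cover the infinitely smooth covariate in their simulations. Independence of the measurement errors is used throughout. We have established consistency only; standard errors for the tied estimator and its finite-sample performance remain to be studied.

## Appendix

### A.1. Proof of Theorem 1

For both kinds of smoother, $L$ is symmetric and $\delta\,\partial_\delta L=-M$. Therefore

$$\delta\,\partial_\delta\|X-LW\|^2=2\widehat X^T(I-L)(X-\widehat X).$$

Substituting $Y=\beta\widehat X+\beta(X-\widehat X)+G+\epsilon$ in (2) gives (a). Similarly,

$$\tfrac12\,\delta\,\partial_\delta\log V_W=\frac{W^TL(I-L)^2W}{\|(I-L)W\|^2}-\frac{\operatorname{tr}M}{\operatorname{tr}(I-L)},$$

so stationarity means

$$W^TL(I-L)^2W=\widehat\sigma_u^2\operatorname{tr}M. \tag{A1}$$

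Since $L^2(I-L)=M-L(I-L)^2$, part (b) follows. ∎

### A.2. Two Lemmas

Write $x,g,u,e,w,y,\widehat x$ for the coordinates of $X,G,U,\epsilon,W,Y,L_{\widehat\delta}W$ in the eigenbasis. Put $\ell_k=(1+\delta\rho_k)^{-1}$, $m_k=1-\ell_k$ and $\kappa=\delta^{-1/2}$. Products of vectors are taken coordinatewise. For weights $a\in[0,1]^n$, let

$$|a|=\sum_ka_k,\qquad\langle z,z'\rangle_a=\sum_ka_kz_kz'_k,\qquad\|z\|_a^2=\langle z,z\rangle_a.$$

Limits and orders of random quantities are in probability. The eigenvalue bounds give, uniformly on $\mathcal I_n$ and for fixed integers $i\ge1$, $j\ge0$,

$$|\ell^im^j|\asymp\kappa,\qquad m_k\ge c_0>0\quad(k>n/2). \tag{A2}$$

Call $a$ *unimodal* if each set $\{k:a_k>s\}$ is an interval. The weights $1-m^2$ are monotone, hence unimodal. So is any product of factors $\ell$ and $m$, even at different penalties, because it is log-concave in $\log\rho_k$.

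**Lemma 1.** *Let $\xi\sim N(0,\sigma^2I)$, and let $\mathcal Z$ be a subspace of dimension at most four, independent of $\xi$. With probability tending to one, for all unimodal $a$ and all $z\in\mathcal Z$,*

$$\big|\|\xi\|_a^2-\sigma^2|a|\big|\le C\{(|a|\log n)^{1/2}+\log n\},\qquad|\langle z,\xi\rangle_a|\le C(\log n)^{1/2}\|z\|_a.$$

*Proof.* If $a$ is the indicator of an interval, then $\|\xi\|_a^2/\sigma^2$ is chi-squared with $|a|$ degrees of freedom. Given $\mathcal Z$, the variable $\sup_z\langle z,\xi\rangle_a^2/(\sigma^2\|z\|_a^2)$ is chi-squared with at most four. Chi-squared tail bounds and a union bound cover all of the at most $n^2$ intervals. For general $a$, write $a_k=\int_0^11\{a_k>s\}\,ds$, integrate the bounds, and use concavity of the square root. ∎

We apply Lemma 1 to $u$ with $\mathcal Z=\operatorname{span}(x,g)$, and to $e$ with $\mathcal Z=\operatorname{span}(x,g,u,\widehat x)$. The next lemma adapts the optimality of GCV (Li, 1986) to a data-dependent signal.

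**Lemma 2.** *In the setting of Lemma 1 and Condition 1, let $z_\delta\in\mathcal Z$ and $\theta_\delta\in[0,1]$ depend arbitrarily on the data. Put*

$$V(\delta)=\frac{n\|z_\delta+\xi\|_{m^2}^2}{(|m|-\theta_\delta)^2},\qquad R(\delta)=\|z_\delta\|_{m^2}^2+\sigma^2|\ell^2|.$$

*If $\widetilde\delta$ minimizes $V$ on $\mathcal I_n$, and a possibly random $\delta^*\in\mathcal I_n$ has $R(\delta^*)=o(n)$, then*

$$R(\widetilde\delta)\le\{1+o(1)\}R(\delta^*)+O(\log^2n).$$

*Proof.* By Lemma 1, uniformly in $\delta$,

$$2|\langle z_\delta,\xi\rangle_{m^2}|\le\|z_\delta\|_{m^2}^2/\log n+C\log^2n.$$

Let $\bar m\in[c_0/2,1]$ and $v\le|\ell^2|/n$ be the mean and variance of $m_1,\dots,m_n$. Then, uniformly,

$$V(\delta)=\sigma^2+\frac{\{1+o(1)\}\|z_\delta\|_{m^2}^2/n+\sigma^2v}{\bar m^2}+o(1).$$

Thus $V(\delta^*)\to\sigma^2$, which forces $v\to0$ at $\widetilde\delta$. If $\kappa\ge\eta n$ for a fixed $\eta>0$, then $m_k\le c_0/2$ for $k\le c\eta n$, and (A2) keeps $v$ away from zero. Hence $\kappa=o(n)$ at $\widetilde\delta$. By (A2), the same is true at $\delta^*$.

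When $\kappa=o(n)$, Lemma 1 with weights $1-m^2$ gives

$$\|\xi\|_{m^2}^2=\|\xi\|^2-2\sigma^2|\ell|+\sigma^2|\ell^2|+o(\kappa)+O(\log^2n),$$

while $n^2/(|m|-\theta_\delta)^2=1+2|\ell|/n+o(\kappa/n)+O(1/n)$. Since $\|\xi\|^2/n\to\sigma^2$,

$$nV(\delta)=\|\xi\|^2+\{1+o(1)\}R(\delta)+O(\log^2n).$$

Comparing $\widetilde\delta$ with $\delta^*$ completes the proof. ∎

### A.3. Proof of Theorem 2

*Step 1: functions of bounded energy stay away from $X$.* For each $C_0$ there is $\eta>0$ such that, for large $n$,

$$J(f)\le C_0\quad\Longrightarrow\quad n^{-1}\sum_i\{f(S_i)-X(S_i)\}^2\ge\eta. \tag{A3}$$

Otherwise, along a subsequence, there are $f_n$ with $J(f_n)\le C_0$ for which this average tends to zero. By the Poincaré inequality, there are affine $\pi_n$ (constants on the torus) such that $f_n-\pi_n$ is bounded in $H^2$, hence precompact in the uniform norm.

The Voronoi cells have diameter $O(n^{-1/2})$. Consequently $\int_{\mathcal S}\phi^2\le Cn^{-1}\sum_i\phi(S_i)^2+o(1)$, uniformly over compact sets of continuous functions $\phi$. Applied to normalized $\pi_n$, this shows that $\pi_n$ is bounded. Applied to $f_n-X$, it shows that $f_n\to X$ in $L^2$. As $f_n$ is bounded in $H^2$, we obtain $X\in H^2$, a contradiction.

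*Step 2: the GCV minimum is interior.* Put $B(\delta)=\|x\|_{m^2}^2$. Since $m_k^2\le\delta\rho_k$, every $f$ of finite energy satisfies

$$B(\delta)\le2n\sup_{\mathcal S}|X-f|^2+2n\delta J(f).$$

Such $f$ approximate $X$ uniformly, so $B(\delta)/n\to0$ as $\delta\to0$, uniformly in $n$. Apply Lemma 2 with $\xi=u$, $z_\delta=x$, $\theta_\delta=0$ and $\delta^*=1/n$. It yields $B(\widehat\delta)=o(n)$ and $\widehat\delta^{-1/2}=o(n)$. Lemma 1 then gives $\widehat\sigma_u^2\to\sigma_u^2$.

By (A3) with $C_0=0$, we have $\sum_{k>p}x_k^2\ge\eta n$. For a large fixed $k_0$, also $\sum_{k>k_0}x_k^2\le CB(k_0^{-2})\le\eta n/2$. For $p<k\le k_0$ and $\delta\le1$, we have $\ell_k\ge c$ and $m_k\ge c\delta$. Therefore

$$B(\delta)\ge\|x\|_{\ell m^2}^2\ge cn\delta^2. \tag{A4}$$

Thus $\widehat\delta\to0$, and $\widehat\delta$ is interior with probability tending to one.

*Step 3: the noise is negligible.* Evaluate all weights at $\widehat\delta$. Equation (A1) reads $\|w\|_{\ell m^2}^2=\widehat\sigma_u^2|\ell m|$, so Lemma 1 gives

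$$\{1+o(1)\}\|x\|_{\ell m^2}^2=\sigma_u^2|\ell^2m|+o(\kappa)+O(\log^2n).$$

With (A4), this first implies $\kappa\ge cn^{1/5}$. It then implies

$$T:=\|x\|_{\ell m}^2\ge\|x\|_{\ell m^2}^2\ge c\kappa,$$

both with probability tending to one. By Lemma 1, the denominator of (3) is therefore $T\{1+o(1)\}$. Expanding the numerator $\langle x+u,\beta x+g+e\rangle_{\ell m}$ in the same way gives, for any $g$,

$$\widehat\beta_{\rm tied}=\{1+o(1)\}\left[\beta+\frac{\langle x,g\rangle_{\ell m}}{T}+O\left\{\frac{(\log n)^{1/2}(T^{1/2}+\|g\|_{\ell m})}{T}\right\}\right]. \tag{A5}$$

*Step 4: the spatial effect is negligible.* As $G\in H^2$, we have $\|g\|_{\ell m}^2\le\widehat\delta\,G^T\Omega G\le Cn\widehat\delta$. Let $\widehat f$ be the spline fitted to the error-free vector $X$ with penalty $\widehat\delta$. Since $m_k=\widehat\delta\rho_k\ell_k$, we have $T=n\widehat\delta J(\widehat f)$. The mean squared error of $\widehat f$ at the sites is $B(\widehat\delta)/n\to0$, so (A3) gives $J(\widehat f)\to\infty$. Hence $\|g\|_{\ell m}^2=o(T)$. The theorem follows from (A5) and the Cauchy–Schwarz inequality. ∎

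### A.4. Proof of Theorem 3

Integrals below are over $t\in(0,\infty)$. Define

$$A=\frac{\sin(\pi\nu/2)}{\nu(2-\nu)},\qquad K=\left(\frac{\nu\tau n}{\alpha A\sigma_u^2}\right)^{1/(1+\nu)},\qquad t_k=\frac{\rho_k^{1/2}}K,\qquad q(t)=At^{-1-\nu}.$$

Let $\lambda_h(t)=h^2/(h^2+t^2)$ and $\mu_h=1-\lambda_h$, omitting the subscript when $h=1$. The penalty $(hK)^{-2}$ has $\ell_k=\lambda_h(t_k)$.

*Step 1: sums converge to integrals.* Put $E_n(s)=\sum_{\rho_k>s^2}x_k^2$. We claim that $E_n(s)\le Cns^{-\nu}$ for all $s>0$. Otherwise $s_n^\nu E_n(s_n)/n\to\infty$ along a subsequence. Since $E_n\le Cn$ and $\rho_n\le Cn^2$, necessarily $s_n\to\infty$ and $s_n=O(n)$. Multiplying $s_n$ by a factor tending slowly enough to zero preserves the divergence and contradicts Condition 2.

Let $\phi$ be a product of a fixed number of functions $\lambda_h$ and $\mu_h$, with possibly different values of $h$ in a compact subset of $(0,\infty)$. Uniformly in those values,

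$$\frac{\sum_k\phi(t_k)}{\alpha K}\to\int\phi,\qquad\frac{\sum_k\phi(t_k)x_k^2}{\alpha K\sigma_u^2}\to\int\phi q. \tag{A6}$$

The first limit requires at least one factor $\lambda_h$, and the second at least one factor $\mu_h$. Indeed, the sums equal $-\int\phi'(t)\,\#\{k:t_k\le t\}\,dt$ and $\int\phi'(t)E_n(Kt)\,dt$. We have $|\phi'|\le C\min(t,t^{-3})$ and $\#\{k:t_k\le t\}\le CK(1+t)$, so Condition 2 and dominated convergence apply.

*Step 2: the first penalty.* For the first-stage risk $R$ of Lemma 2, (A6) and the beta integral give, locally uniformly,

$$\frac{R\{(hK)^{-2}\}}{\alpha K\sigma_u^2}\to\int(\mu_h^2q+\lambda_h^2)=\frac\pi4\left(\frac{h^{-\nu}}\nu+h\right).$$

The unique minimizer is $h=1$. Large $h$ is excluded by $R\ge chK$, and small $h$ by the monotonicity of $B$. Lemma 2 therefore gives $\widehat\delta K^2\to1$. Differentiating the limit at $h=1$ also gives

$$\int\mu\psi=0,\qquad\text{where}\quad\psi=\lambda\mu q-\lambda^2=\frac{At^{1-\nu}-1}{(1+t^2)^2}. \tag{A7}$$

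*Step 3: the limit and its sign.* At $\delta_1=\widehat\delta/h^2$ we have $\|g\|_m^2\le Cn\delta_1=O(K^{\nu-1})=o(K)$. Divide the numerator and denominator of (2) by $\alpha K\sigma_u^2$. By Lemma 1 and (A6), they converge locally uniformly to

$$\beta\int\mu_h\lambda q\qquad\text{and}\qquad\mathcal D(h)=\int\mu_h\lambda^2(q+1).$$

The limit is thus $\beta b_\nu(h)$, with

$$b_\nu(h)-1=\mathcal D(h)^{-1}\int\mu_h\psi. \tag{A8}$$

If $\nu=1$, then $\psi=0$. Otherwise $\psi$ changes sign at a single point $t_0$, and does so from positive to negative exactly when $\nu>1$. The ratio $\gamma=\mu_h/\mu=(1+t^2)/(h^2+t^2)$ is strictly decreasing for $h<1$ and strictly increasing for $h>1$. By (A7), $\int\mu_h\psi=\int\{\gamma-\gamma(t_0)\}\mu\psi$, which has the stated sign.

*Step 4: the closed form.* Put $d=\int\mu q=\pi/\{2\nu(2-\nu)\}$. Partial fractions give

$$F(z):=\int\frac{\mu_hq}{z+t^2}=d\,\frac{h^{-\nu}-z^{-\nu/2}}{z-h^2},\qquad\int\mu_h\lambda^2=\frac{\pi}{4(1+h)^2}.$$

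Hence $b_\nu(h)=F(1)/[-F'(1)+\pi/\{4(1+h)^2\}]$, which simplifies to (4). ∎

### A.5. Proof of Corollary 1

We use (A5), with $\widehat\delta K^2\to1$ and $T\asymp K$. The argument for (A6) gives $\|g'\|_{\ell m}^2=o(K)$, which disposes of $G'$.

For $G''$ we may take $\nu_G\le1$, since $\nu<2$. Let $a$ be the value of $\ell m$ at $\delta=K^{-2}$, so that $a_k\le C\min(k^2/K^2,K^2/k^2)$. Then

$$a_k\operatorname{var}(g''_k)\le CK^{\nu-\nu_G},\qquad \mathrm E\|g''\|_a^2\le CK^{1+\nu-\nu_G}.$$

For $\delta K^2\in[1/2,2]$, each coordinate of $\ell m$ and of $\delta\,\partial_\delta(\ell m)$ is at most $Ca_k$ in absolute value. Hence $\langle x,g''\rangle_{\ell m}$ and its derivative in $\log\delta$ have second moments at most $CK^{\nu-\nu_G}\|x\|_a^2=O(K^{1+\nu-\nu_G})$. Integrating the derivative bounds the supremum over this range by $O(K^{(1+\nu-\nu_G)/2})$. Since $1+\nu-\nu_G<2$, all terms involving $g''$ in (A5) tend to zero. ∎

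### A.6. Proof of Theorem 4

*Step 1: the limiting criterion.* The score $V_Y$ has the form in Lemma 2, with $\xi=e$ and $z_{\delta_1}=\beta x+g-\widehat\beta(\delta_1,\widehat\delta)\widehat x$. Write $R_Y(h)$ for its risk at $\delta_1=\widehat\delta/h^2$, divided by $\alpha K\sigma_\epsilon^2$. With $m$ evaluated at this $\delta_1$, the arguments of A.4 give

$$\frac{\|\beta x+g-b\beta\widehat x\|_{m^2}^2}{\alpha K\beta^2\sigma_u^2}\to Q(h,b)=\int\mu_h^2\{(1-b\lambda)^2q+b^2\lambda^2\}. \tag{A9}$$

Both sides are quadratics in $b$, and the coefficients converge locally uniformly in $h>0$. Put $Q(h)=Q\{h,b_\nu(h)\}$. By Theorem 3, locally uniformly,

$$R_Y(h)\to\Phi(h)=rQ(h)+\pi h/4.$$

*Step 2: behavior near $h=0$.* Let $\chi=\mu^2q+\lambda^2=(1+At^{3-\nu})/(1+t^2)^2$ and $Q(0)=\int\chi$. Then

$$Q(h,b)=\int\mu_h^2\chi-2(b-1)\int\mu_h^2\psi+(b-1)^2P(h),\qquad P(h)=\int\mu_h^2\lambda^2(q+1).$$

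As $h\to0$, both $\int\mu_h\psi$ and $\int\mu_h^2\psi$ tend to $\Delta=\int\psi=\pi(\nu-1)/\{4(2-\nu)\}$. Rescaling $t$ by $h$ shows that $h^\nu\mathcal D(h)\to d$ and $h^\nu P(h)\to\int\mu^2q=(1-\nu/2)d$. Consequently, as $h\to0$,

$$\min_bQ(h,b)\to Q(0),\qquad\sup\{|b-1|:Q(h,b)\le Q(0)+1\}\to0. \tag{A10}$$

Using (A8), we also obtain

$$Q(0)-Q(h)=\int(1-\mu_h^2)\chi+\left\{\left(1+\frac\nu2\right)\frac{\Delta^2}d+o(1)\right\}h^\nu. \tag{A11}$$

The function $\chi$ is bounded and continuous with $\chi(0)=1$, and $\int(1-\mu_h^2)=3\pi h/4$. The integral in (A11) is therefore $3\pi h/4+o(h)$. It is also at least $3\pi h/4-8h^2$, because $\chi\ge1-2\min(1,t^2)$ and $1-\mu_h^2\le2h^2/t^2$.

In particular, $\Phi$ is continuous on $[0,\infty)$. It tends to infinity with $h$. Let $\mathcal M$ be its set of minimizers.

*Step 3: convergence of the estimator.* Let $\widehat h=(\widehat\delta/\widehat\delta_1)^{1/2}$. Lemma 2, applied with each fixed $h>0$, gives $R_Y(\widehat h)\le\min\Phi+o(1)$. By (A2), $\widehat h\le C$ with probability tending to one.

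Fix a small $h_0>0$. On the event $\widehat h\ge h_0$, uniform convergence and Theorem 3 place $\widehat\beta_{\rm sep}/\beta$ within $o(1)$ of $b_\nu(\mathcal M)$.

On the event $\widehat h<h_0$, we use the fact that $m$ increases with the penalty. Thus $R_Y(\widehat h)/r$ is at least the left side of (A9) at $h=h_0$ and $b=\widehat\beta_{\rm sep}/\beta$. If $0\notin\mathcal M$, the first part of (A10) shows that this event has probability tending to zero when $h_0$ is small. If $0\in\mathcal M$, then $R_Y(\widehat h)/r\le Q(0)+o(1)$. The second part of (A10) then places $\widehat\beta_{\rm sep}/\beta$ arbitrarily close to $b_\nu(0)=1$ when $h_0$ is small. This proves the first assertion, and (a) follows from $b_1\equiv1$.

*Step 4: the threshold.* Let $\nu\neq1$, so that $\Delta\ne0$, and put

$$\Gamma=\sup_{h>0}\frac{4\{Q(0)-Q(h)\}}{\pi h}.$$

If $r\Gamma<1$, then $\mathcal M=\{0\}$. If $r\Gamma>1$, then $0\notin\mathcal M$. For $\nu<1$, (A11) gives $\Gamma=\infty$. For $1<\nu<2$, it gives $\Gamma<\infty$, and also $\Gamma>3$ because $h^\nu$ dominates $h^2$ near zero. In that case set $r_\nu=1/\Gamma$.

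Next, $1\in\mathcal M$ requires $rQ'(1)+\pi/4=0$, which holds for at most one $r$. If neither $0$ nor $1$ belongs to $\mathcal M$, Theorem 3 shows that the compact set $b_\nu(\mathcal M)$ excludes $1$. This proves (b) and (c).

Finally, (4) gives $b_\nu(h)\to2/\{\nu(3-\nu)\}$ as $h\to\infty$, so $Q(h)\to0$ by dominated convergence. Hence $r^{-1}\min\Phi\to0$ as $r\to\infty$. Since $Q$ is positive and continuous on $[0,\infty)$, we must have $\min\mathcal M\to\infty$, which proves (d). ∎

### A.7. Periodic Matérn Fields

Take the $N\times N$ lattice on the torus, with $N$ odd and $n=N^2$. Let $X$ be a centered stationary Gaussian field whose Fourier coefficients $\xi_j$, $j\in\mathbb Z^2$, have variances proportional to $(a_0^2+|j|^2)^{-1-\nu}$, where $a_0>0$. Its paths are almost surely continuous.

The discrete Fourier basis diagonalizes $\Omega$. For $j\ne0$ with $|j|_\infty<N/2$, minimizing the energy over aliased frequencies gives the eigenvalue

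$$\rho(j)=\Big\{\sum_{l\in\mathbb Z^2}|2\pi(j+Nl)|^{-4}\Big\}^{-1}.$$

This is of order $|j|^4$ throughout, and equals $|2\pi j|^4\{1+O(|j|^4/N^4)\}$. Counting lattice points gives Condition 1, and the first part of Condition 2 with $\alpha=1/(4\pi)$.

The coordinate of $X$ at $j$ is $n^{1/2}(\xi_j+\xi'_j)$, where $\xi'_j=\sum_{l\ne0}\xi_{j+Nl}$. The $\xi'_j$ are independent up to conjugate symmetry, with variances $O(n^{-1-\nu})$. A chi-squared bound and the Borel–Cantelli lemma give $\sum_j|\xi'_j|^2=O(n^{-\nu})$ almost surely.

The sum $\sum_{|j|>R}|\xi_j|^2$ has mean asymptotic to $cR^{-2\nu}$ and variance $O(R^{-2-4\nu})$. Chebyshev's inequality along geometric sequences, with monotonicity in $R$, shows that it is asymptotic to its mean almost surely. Take $R\sim s_n^{1/2}/(2\pi)$. The aliasing terms and the frequencies with $|j|_\infty>N/2$ have total squared size $O(n^{-\nu})=o(s_n^{-\nu})$, so the triangle inequality gives the second part of Condition 2. ∎
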